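# Which Latent Dimensions Can Be Optimal in Early-Stopped Diffusion Models?

Claude

*Autonomous unpublished manuscript*

## Abstract

For Gaussian data and a linear autoencoder, the best latent dimension of an early-stopped Latent Diffusion Model is determined by the covariance spectrum and grows with the stopping time. We ask what the spectrum implies when the data are arbitrary. With the exact score and the Wasserstein-2 error, we show that the Gaussian answer is always an upper bound. Our main result is the converse. Given a finite grid of stopping times and prescribed trailing eigenvalues, *every* sequence of dimensions below this bound, monotone or not, is optimal for some distribution with enough leading components. We also determine the signal-to-noise ratio that guarantees that the $d$-th principal component is worth keeping. Near the end of sampling, it is $1/3$ for Gaussian data, $1$ for independent components, and of order $d$ in general. Nevertheless, the Gaussian choice of dimension never loses more than a factor $7$ in squared error. Finally, the errors at finitely many stopping times can be ranked in any order, already in dimension one.

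## 1 Introduction

A Latent Diffusion Model (LDM; Rombach et al., 2022) encodes the data, runs a diffusion in the latent space, and decodes the result. The latent dimension is fixed before the diffusion is trained, so one would like to choose it from simple statistics of the data.

Wu et al. (2025) showed that this choice interacts with the time at which sampling stops. For Gaussian data, a principal component analysis (PCA) encoder and the exact score, their Propositions 4.1 and 4.2 give three rules:

1. The optimal dimension increases with the stopping time.
2. A component of variance at least $1/4$ should be kept at all times.
3. In a fixed dimension, stopping later never increases the error.

These rules mention only the spectrum, so they can be stated for any distribution. It is not clear whether they follow from the spectrum or from Gaussianity. This leads to our question: *given the spectrum, how can the optimal latent dimension depend on the stopping time?*

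**Contributions and organization.** We keep the model of Wu et al. and remove the Gaussian assumption.

- We give sharp two-sided bounds on the effect of adding one latent coordinate. Gaussian data have the largest optimal dimension, and that dimension is near-optimal for all data (Section 4.1).
- We characterize the possible sequences of optimal dimensions by this single inequality. In particular, the error curves of two latent dimensions can cross any number of times (Section 4.2).
- We recover the first rule for independent components, in the last part of sampling (Section 4.3).
- We show that the second rule fails by a factor of order $d$, and by no more (Section 5).
- We show that the third rule can fail in every possible order (Section 6).

## 2 Related work

**Stopping time and dimension in diffusion models.** The closest work is Wu et al. (2025). Hurault et al. (2025) obtain an optimal stopping time for Gaussian data with a learned score. In a different truncation model, Karimian et al. (2026) bound the number of directions that a sampler must retain under power-law spectra. Their matching lower bound is for Gaussian data. Lee and Luo (2026) treat noisy autoencoders on manifolds by comparing upper bounds, which does not order the errors themselves. Our results order the exact errors for non-Gaussian data.

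**Optimal transport under Gaussian noise.** Lower bounds on the Wasserstein distance in terms of covariances go back to Gelbrich (1990). The first inequality of Proposition 4.1 is an incremental version of that idea. Schachermayer et al. (2007) found non-monotone Wasserstein convergence in the central limit theorem. Lavenant and Santambrogio (2022) showed that the Fokker–Planck flow map need not be optimal. Our construction needs a stronger effect: the optimal coupling between data and noised data exchanges two classes at prescribed noise levels. To obtain it, we use the leading term of the Cornish–Fisher expansion with matched moments, as in the analysis of Chen and Niles-Weed (2022). We also borrow the one-time pad from cryptography (Shannon, 1949). The form of our main statement is inspired by the designable generalization curves of Chen et al. (2021).

## 3 Notations and problem setup

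**Latent Diffusion Models.** Let $X\in\mathbb R^D$ be centered and square integrable. We work in its principal axes, so its covariance is $\mathrm{diag}(\sigma_1^2,\dots,\sigma_D^2)$, and we assume $\sigma_1>\dots>\sigma_D>0$. The encoder keeps $X_{1:d}=(X_1,\dots,X_d)$, and the decoder pads with zeros.

We index the variance-preserving schedule by sampling time. Thus $b_t$ increases strictly from $b_0>0$ to $b_T=1$, and $a_t=\sqrt{1-b_t^2}$. These are the $b_{T-t}$ and $a_{T-t}$ of Wu et al. All stopping times lie in $[0,T)$, and we drop the index $t$ when it is fixed. For a random vector $V$, write
$$V^t=b_tV+a_tZ,$$
where $Z$ is an independent standard Gaussian vector. With exact score and initialization, the latent backward process at time $t$ has the law of $X_{1:d}^t$, by time reversal.

**Problem setup.** For $0\le d\le D$, the error of the stopped LDM is
$$\Delta_{d,t}=W_2^2\big(X,(X_{1:d}^t,0)\big)=W_2^2\big(X_{1:d},X_{1:d}^t\big)+\sum_{i>d}\sigma_i^2 ,$$
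where distances are between laws. A dimension is *optimal* at time $t$ if it minimizes $\Delta_{d,t}$. Component $d$ is *useful* if $\Delta_{d,t}<\Delta_{d-1,t}$ and *harmful* if $\Delta_{d,t}>\Delta_{d-1,t}$. Its noised variance and its signal-to-noise ratio are
$$v_d=a^2+b^2\sigma_d^2,\qquad S_d=b^2\sigma_d^2/a^2 .$$
For Gaussian data, Wu et al. compute $\Delta_{d,t}-\Delta_{d-1,t}=v_d-2\sigma_d\sqrt{v_d}$. The smallest optimal dimension is then
$$d_G(t)=\#\{d:v_d<4\sigma_d^2\}=\#\{d:(4-b_t^2)\sigma_d^2>a_t^2\}.$$

## 4 Optimal dimension for arbitrary data

We first identify what holds for every distribution, and then show that the resulting upper bound describes all possible behaviors. All proofs are in the Appendix.

### 4.1 Gaussian data are extremal

**Proposition 4.1.** *For every $X$, $d\ge1$ and $t$,*
$$v_d-2\sigma_d\sqrt{v_d}\;\le\;\Delta_{d,t}-\Delta_{d-1,t}\;\le\;v_d+2b\sigma_d^2 .$$
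*Equality holds on the left if and only if $X_d$ is Gaussian and independent of $X_{1:d-1}$. The right side is the smallest upper bound that depends only on $\sigma_d$ and $t$.*

Any non-Gaussianity of a component, and any dependence on the previous ones, therefore makes it less valuable.

**Corollary 4.2.** *For every $X$ and $t$, the smallest optimal dimension is at most $d_G(t)$, and*
$$\Delta_{d_G(t),t}\le(5+2b_t)\min_d\Delta_{d,t}.$$

### 4.2 Every sequence below the Gaussian one occurs

We now state the main result.

**Theorem 4.3.** *Fix times $t_1<\dots<t_J$ and numbers $s_1>\dots>s_m>0$. Let*
$$g_i=\#\{j:(4-b_{t_i}^2)s_j^2>a_{t_i}^2\}.$$
*For $j_1,\dots,j_J\in\{0,\dots,m\}$, the following are equivalent.*

*(a) $j_i\le g_i$ for every $i$.*

*(b) There are an integer $N$ and a bounded $X\in\mathbb R^{N+m}$ with $(\sigma_{N+1},\dots,\sigma_{N+m})=(s_1,\dots,s_m)$ such that, for every $i$, the unique optimal dimension at time $t_i$ is $N+j_i$.*

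In (b), we have $d_G(t_i)=N+g_i$ whenever $g_i\ge1$, so (a) is the bound of Corollary 4.2. For example, a component of variance $10^6$ can be useful at every even step of a sampler and harmful at every odd step before $T$. The conclusion consists of finitely many strict inequalities, so the sequence of optimal dimensions is stable under small $W_2$ perturbations of the data.

To see the mechanism, consider two classes that differ by a faint texture, repeated over many leading coordinates. After noising, a faint texture is nearly Gaussian and is distinguished mainly by its variance. Optimal transport pairs the noised class of larger variance with the clean class that can be better correlated with a Gaussian. These need not be the same class, and when they differ the optimal coupling exchanges them. A further coordinate that records the class is then matched with its opposite, which costs more than discarding it.

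Higher moments let us prescribe the times at which this exchange happens. To reach the full range in (a), the last coordinate must also behave almost like an independent Gaussian when it first becomes useful. We achieve this by building it from many class labels, each masked by a key that becomes readable at a chosen noise level.

### 4.3 Independent components

In the last part of sampling, this behavior requires dependence between the components.

**Proposition 4.4.** *Assume that $X_1,\dots,X_D$ are independent.*

*(i) Component $d$ is useful if $S_d>b/(2-b)$. This threshold cannot be lowered.*

*(ii) Let $t<t'$ with $b_t>1/2$, and let $d<d'$. If $\Delta_{d',t}\le\Delta_{d,t}$, then $\Delta_{d',t'}\le\Delta_{d,t'}$. Hence the largest optimal dimension is non-decreasing on $\{t:b_t>1/2\}$.*

## 5 When is a component always worth keeping?

By Theorem 4.3, no signal-to-noise ratio guarantees usefulness in every dimension. The next result gives the correct dependence on the dimension.

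**Proposition 5.1.** *(i) For every $X$ and $d<d'$, if $\sum_{d<i\le d'}S_i\ge d'$, then $\Delta_{d',t}<\Delta_{d,t}$. In particular, component $d$ is useful whenever $S_d\ge d$.*

*(ii) There is a universal $c>0$ with the following property. For all $t$, $d$ and $S\in[1,cd]$, there is a bounded $X\in\mathbb R^d$ with $S_d=S$ whose unique optimal dimension at time $t$ is $d-1$.*

The three thresholds compare as follows.

| Class of data | Threshold on $S_d$ that guarantees usefulness | As $t\to T$ |
|---|---|---|
| Gaussian (Wu et al., 2025) | $b^2/(4-b^2)$ | $1/3$ |
| Independent components | $b/(2-b)$ | $1$ |
| Arbitrary, $d$ large | between $cd$ and $d$ | $\Theta(d)$ |

Part (i) shows that the leading components in Theorem 4.3 are necessary: discarding a component of ratio $S$ requires dimension larger than $S$. Combined with Corollary 4.2, it also locates the smallest optimal dimension $d^*$ of any distribution:
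$$\tfrac12\,\#\{d:S_d\ge2\}\;\le\;d^*\;\le\;\#\{d:S_d>b^2/(4-b^2)\}.$$
For the lower bound, take $d'=\#\{d:S_d\ge2\}$ in (i), which rules out every $d<d'/2$. When the whole spectrum follows a power law and $b\ge1/2$, the two sides have the same order.

## 6 Non-monotonicity in the stopping time

In the Gaussian model, the error can increase with time only when the score is inexact. For other distributions, the exact sampler itself can get worse.

**Proposition 6.1.** *Let $D=d=1$, and let $t_1,\dots,t_J$ be distinct times listed in any order. There is a symmetric distribution with a smooth positive density, equal to the standard Gaussian density outside a compact set, such that*
$$\Delta_{1,t_1}<\Delta_{1,t_2}<\dots<\Delta_{1,t_J}.$$

Thus any point of a sampling grid that ends before $T$ can be the best stopping time on that grid. The differences between the errors in our construction are small, and the error still vanishes as $t\to T$.

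## 7 Conclusion

The spectrum gives a sharp upper bound on the optimal latent dimension, and a choice of dimension that is always within a constant factor of the best. Below that bound, the trailing eigenvalues place no restriction on how the optimum moves with time.

These results concern the Wasserstein distance itself. A Fréchet distance between Gaussian fits in data space depends only on the covariance and cannot detect them. Our examples are designed, and we do not claim that natural images behave in this way. It remains open whether a dimension-free threshold holds for log-concave data.

# Appendix

## A Discussion on couplings

We write $\varphi$ and $\Phi$ for the standard Gaussian density and distribution function, and $H_n$ for the monic Hermite polynomials.

Let $\mathcal C(V,W)$ be the maximum of $\mathbb E\langle V,W\rangle$ over couplings of the two laws, and let $C_t(V)=\mathcal C(V,V^t)$. We use the following standard facts for square-integrable laws (Brenier, 1991; Villani, 2009).

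- $\mathcal C$ is additive over blocks that are independent on both sides.
- $|\mathcal C(V,W)-\mathcal C(V,W')|\le\|V\|_{L^2}W_2(W,W')$.
- In dimension one, two non-decreasing functions of a common variable are optimally coupled.
- If $W$ has a density, then $V$ is a function of $W$ under the optimal coupling.
- There are $f,g$ with $f(V),g(W)$ integrable, $\langle x,y\rangle\le f(x)+g(y)$ for all $x,y$, and $\mathbb Ef(V)+\mathbb Eg(W)=\mathcal C(V,W)$.

By gluing, any coupling of $V$ and $V^t$ can be written as $(V,bV'+aZ)$, where $V'$ is a copy of $V$ independent of $Z$. Auxiliary variables attached to $V$ can be attached on both sides, with the primed ones independent of the noise. The *deficit* of the coupling is
$$\mathrm{def}(V)=C_t(V)-\mathbb E\langle V,bV'+aZ\rangle\ge0 .$$
If $V$ consists of independent blocks, its deficit is the sum of theirs.

For a centered scalar $\xi$ of variance $\sigma^2>0$, put $v=a^2+b^2\sigma^2$ and
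$$\Gamma_t(\xi\mid V)=C_t\big((V,\xi)\big)-C_t(V).$$
Expanding the squared distance gives
$$\Delta_{d,t}-\Delta_{d-1,t}=v_d-2\,\Gamma_t(X_d\mid X_{1:d-1}).\tag{1}$$
Let $Z_0$ denote the noise on the coordinate $\xi$. Every coupling of $(V,\xi)$ and $(V,\xi)^t$ satisfies
$$\Gamma_t(\xi\mid V)\ge\mathbb E[\xi(b\xi'+aZ_0)]-\mathrm{def}(V),\tag{2}$$
with equality for an optimal one.

## B Proofs of results

### B.1 Proof of Proposition 4.1 and Corollary 4.2

We show, for any square-integrable $V$, that
$$-b\sigma^2\le\Gamma_t(\xi\mid V)\le\sigma\sqrt v,\tag{3}$$
with equality on the right if and only if $\xi$ is Gaussian and independent of $V$.

The upper bound follows from (2) for an optimal coupling and the Cauchy–Schwarz inequality. For the lower bound, couple $V$ and $V^t$ optimally, attach $\xi$ and $\xi'$, and take $Z_0$ independent of everything. Then (2) gives $\Gamma_t\ge b\,\mathbb E\xi\xi'\ge-b\sigma^2$.

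If $\xi$ is Gaussian and independent of $V$, additivity gives equality on the right. Conversely, assume equality and take an optimal coupling. Then $\mathrm{def}(V)=0$, so $V$ is a function of $Y=bV'+aZ$. Equality in Cauchy–Schwarz gives
$$\xi/\sigma=\rho\,\xi'/\sigma+\sqrt{1-\rho^2}\,Z_0,\qquad \rho=b\sigma/\sqrt v<1 .$$
Iterating this identity in law shows that $\xi/\sigma$ is standard Gaussian. For $n\ge1$, let $e_n=\|\mathbb E[H_n(\xi/\sigma)\mid V]\|_{L^2}$. Then
$$e_n\le\big\|\mathbb E[H_n(\xi/\sigma)\mid Y]\big\|_{L^2}=\rho^n\big\|\mathbb E[H_n(\xi'/\sigma)\mid Y]\big\|_{L^2}\le\rho^ne_n .$$
The equality integrates out $Z_0$ by Mehler's formula. The last inequality holds because $\xi'$ and $Y$ are independent given $V'$. Hence $e_n=0$ for all $n\ge1$. By completeness of the Hermite polynomials, $\xi$ is independent of $V$.

With (1), this proves the proposition, except for the optimality of its upper bound, which is shown at the end of Section B.2.

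For the corollary, $\Delta_{d,t}\ge\Delta_{d-1,t}$ for every $d>d_G$, so the smallest optimal dimension $d^*$ is at most $d_G$. Since $v_d<4\sigma_d^2$ for $d\le d_G$,
$$\Delta_{d_G,t}-\Delta_{d^*,t}\le(4+2b)\sum_{d>d^*}\sigma_d^2\le(4+2b)\Delta_{d^*,t}.\qquad\square$$

### B.2 Proof of Theorem 4.3

Assume (b). If $j_i\ge1$, then component $N+j_i$ is useful at time $t_i$. Proposition 4.1 gives $v_{N+j_i}<4s_{j_i}^2$, which is (a).

The converse uses five lemmas. For bounded random vectors $A_+,A_-$ of the same dimension, define
$$c_{\tau\tau'}=\mathcal C(A_\tau,A_{\tau'}^t),\qquad G_t=c_{++}+c_{--}-c_{+-}-c_{-+}.$$
Thus $G_t<0$ means that it is cheaper to match each class with the noised version of the other.

**Lemma B.1 (textures).** *For distinct times $t_1,\dots,t_J$ and any signs $\epsilon_1,\dots,\epsilon_J$, there are bounded $A_\pm$ with $\epsilon_iG_{t_i}>0$ for all $i$.*

*Proof.* Fix $n\ge2$ and a sign $\epsilon$. For $f\in C_c^\infty(\mathbb R)$, put $Q=\Phi+f$ and consider the map
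$$f\mapsto\big(\mathbb EQ(Z),\dots,\mathbb EQ(Z)^n,\ \mathbb E[Q(Z)H_{n-1}(Z)]\big).$$
The functions $1,\Phi,\dots,\Phi^{n-1},H_{n-1}$ are linearly independent, since only the last is unbounded. So the differential at $0$ is onto. Apply the inverse function theorem on an $(n+1)$-dimensional subspace where it is bijective. For a small $\eta>0$, we obtain increasing functions $Q_+=\Phi+f$ and $Q_-=\Phi$, with values in $(0,1)$, such that
$$\mathbb EQ_+^p=\mathbb EQ_-^p\ \ (p<n),\qquad \mathbb EQ_+^n-\mathbb EQ_-^n=\eta,\qquad \mathbb E[(Q_+-Q_-)H_{n-1}]=\epsilon\eta .$$

Let $A_\pm=\delta Q_\pm(Z)$ and $h=\delta b/a\le1$. The distribution function of $A_\pm^t/a$ is $F_\pm(y)=\mathbb E\,\Phi(y-hQ_\pm(Z))$. Put $q_\pm=F_\pm^{-1}\circ\Phi$, so that $z\le q_\pm(z)\le z+h$. Monotone couplings give
$$G_t=\delta a\,\mathbb E\big[(Q_+-Q_-)(Z)\,(q_+-q_-)(Z)\big].$$
By the mean value theorem, for some $y\in[z,z+h]$,
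$$q_+(z)-q_-(z)=\frac{(F_--F_+)(q_-(z))}{F_+'(y)} .$$
Expand the numerator by Taylor's formula. The terms of order less than $n$ in $h$ cancel, and $\Phi^{(n)}=(-1)^{n-1}H_{n-1}\varphi$. Hence
$$h^{-n}(q_+-q_-)(z)\to\eta H_{n-1}(z)/n!\qquad(h\to0).$$
All derivatives of $\Phi$ involved are evaluated in $[z-1,z+1]$. The left side is therefore bounded by $C(1+|z|)^{n-1}e^{2|z|}$, uniformly in $h\le1$. Dominated convergence gives, for any fixed $a,b>0$,
$$G_t=\frac{\eta^2\delta^{n+1}}{n!}\big(\epsilon\,a\,(b/a)^n+o(1)\big)\qquad(\delta\to0).\tag{4}$$

Let $\mathcal K$ be the closure of the set of positive multiples of all achievable vectors $(G_{t_i})_{i\le J}$. Concatenating independent textures adds these vectors, so $\mathcal K$ is a convex cone. By (4), it contains $\pm\big(a_{t_i}(b_{t_i}/a_{t_i})^n\big)_{i\le J}$ for $n=2,\dots,J+1$. The ratios $b_{t_i}/a_{t_i}$ are distinct and positive, so these vectors span $\mathbb R^J$ by the Vandermonde determinant. Thus $\mathcal K=\mathbb R^J$, and every open orthant contains an achievable vector. $\square$

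A *carrier* is a sequence, indexed by $k\to\infty$, of pairs $(U,\theta)$, where $U$ is a bounded random vector and $\theta$ is a uniform sign. Let $U_\tau$ have the law of $U$ given $\theta=\tau$. At time $t$, the carrier is

- *locked with sign $\epsilon$* if $\mathbb P(\theta'\ne\epsilon\theta)\to0$ along every sequence of couplings of $U$ and $U^t$ with bounded deficits;
- *free* if $\mathcal C(U_\tau,U_{\tau'}^t)\ge C_t(U)-o(1)$ for all four pairs $(\tau,\tau')$.

**Lemma B.2 (messages).** *Given $\theta$, let $U$ consist of $k$ independent copies of $A_\theta$. Suppose that $G_t\neq0$ has sign $\epsilon$. There is a sequence $\eta_k\to0$ such that every coupling satisfies*
$$\mathrm{def}(U)\ge k\Big(\tfrac12|G_t|\,\mathbb P(\theta'\ne\epsilon\theta)-\eta_k\Big).\tag{5}$$
*In particular, the carrier is locked with sign $\epsilon$.*

*Proof.* Let $f_{\tau\tau'},g_{\tau\tau'}$ be dual potentials for $c_{\tau\tau'}$. Let $U_i$ and $Y_i$ be the blocks of $U$ and $Y=bU'+aZ$. On the event $\{\theta=\tau,\theta'=\tau'\}$,
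$$\langle U,Y\rangle\le kc_{\tau\tau'}+\Big|\sum_i\big(f_{\tau\tau'}(U_i)-\mathbb Ef_{\tau\tau'}(A_\tau)\big)\Big|+\Big|\sum_i\big(g_{\tau\tau'}(Y_i)-\mathbb Eg_{\tau\tau'}(A^t_{\tau'})\big)\Big| .$$
Integrate the first absolute value over the larger event $\{\theta=\tau\}$, and the second over $\{\theta'=\tau'\}$. These integrals do not depend on the coupling, and they are $o(k)$ by the $L^1$ law of large numbers.

Put $q=\mathbb P(\theta'\ne\epsilon\theta)$ and $c^*=\frac12\sum_\tau c_{\tau,\epsilon\tau}$. Since $\theta$ and $\theta'$ are uniform, $\mathbb Ec_{\theta\theta'}=c^*-q|G_t|/2$. Thus $\mathbb E\langle U,Y\rangle\le k(c^*-q|G_t|/2)+o(k)$. Finally, setting $\theta'=\epsilon\theta$ and coupling the blocks optimally shows that $C_t(U)\ge kc^*$. $\square$

**Lemma B.3 (keys).** *Fix $\gamma>0$ and let $n=\lceil e^{\gamma k^2/2}\rceil$. Let $w$ be uniform on $\{\pm1\}^n$, and put $K=kw$ and $\kappa=\prod_iw_i$. The carrier $(K,\kappa)$ is locked with sign $+$ if $b^2/a^2>\gamma$, and it is free if $b^2/a^2<\gamma$.*

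*Proof.* Let $Y=bkw'+aZ$. The vector $\operatorname{sign}(Y)$ is uniform on the cube, so $C_t(K)=k\sum_i\mathbb E|Y_i|$.

Suppose $b^2/a^2>\gamma$. The event $E=\{w_i'Y_i\ge1\text{ for all }i\}$ has probability at least $1-n\Phi(-(bk-1)/a)$, which tends to $1$. For every coupling,
$$\mathrm{def}(K)=k\,\mathbb E\sum_i(|Y_i|-w_iY_i)\ge2k\,\mathbb P(\{w\ne w'\}\cap E).$$
So bounded deficits force $\mathbb P(\kappa\ne\kappa')\to0$.

Suppose $b^2/a^2<\gamma$. Draw $w'$ uniformly among the vectors with product $\tau'$. Let $w=\operatorname{sign}(Y)$, and flip the coordinate with the smallest $|Y_i|$ if this is needed to make the product equal to $\tau$. This rule commutes with flipping an even number of coordinates. Hence $w$ is uniform among the vectors with product $\tau$, and
$$\mathcal C(K_\tau,K^t_{\tau'})\ge C_t(K)-2k\,\mathbb E\min_i|Y_i| .$$
The $|Y_i|$ are independent copies of $|bk+aZ_0|$. Their density on $[0,1]$ is at least $c_0e^{-b^2k^2/(2a^2)}$, with $c_0>0$ independent of $k$. Therefore
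$$\mathbb E\min_i|Y_i|\le k^{-2}+\mathbb E|Y_1|\;\mathbb P\Big(\min_{i\ge2}|Y_i|>k^{-2}\Big)\le k^{-2}+(k+1)\exp\Big(-c_0(n-1)k^{-2}e^{-b^2k^2/(2a^2)}\Big),$$
which is $o(1/k)$. $\square$

**Lemma B.4 (one-time pad).** *Take $2L$ independent carriers $(U_l,\theta_l)$ and $(K_l,\kappa_l)$, $1\le l\le L$. At time $t$, assume that all the $(U_l,\theta_l)$ are locked with sign $\epsilon$. Assume that $(K_l,\kappa_l)$ is locked with sign $+$ for $l\le\ell$ and free for $l>\ell$. Let $V=(U_l,K_l)_{l\le L}$ and*
$$\xi=\frac{\sigma}{\sqrt L}\sum_{l=1}^L\kappa_l\theta_l=\xi_{\rm lock}+\xi_{\rm free},$$
*where the sum is split after $l=\ell$. Then, as $k\to\infty$,*
$$\Gamma_t(\xi\mid V)\to\epsilon b\sigma^2\ell/L+C_t(\xi_{\rm free}).$$

*Proof.* Consider any sequence of couplings with $\mathrm{def}(V)$ bounded. Each block has bounded deficit, so $\xi_{\rm lock}-\epsilon\xi'_{\rm lock}\to0$ in $L^2$. Now $\xi'_{\rm lock}$ is independent of $(\xi'_{\rm free},Z_0)$, and $\xi_{\rm lock}$ is independent of $\xi_{\rm free}$. So the cross terms vanish in the limit, and
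$$\mathbb E[\xi(b\xi'+aZ_0)]=\epsilon b\sigma^2\ell/L+\mathbb E[\xi_{\rm free}(b\xi'_{\rm free}+aZ_0)]+o(1).\tag{6}$$
For optimal couplings of $(V,\xi)$, (2) and (3) give $\mathrm{def}(V)\le\sigma\sqrt v+b\sigma^2$. The upper bound then follows from (2) and (6).

For the lower bound, couple each $U_l$, and each $K_l$ with $l\le\ell$, optimally and independently. Independently of these, couple two vectors of uniform signs $(\pi_l)_{l>\ell}$, $(\pi'_l)_{l>\ell}$ and a standard Gaussian $Z_0$ independent of $\pi'$. Choose this coupling so that
$$\Big(\tfrac{\sigma}{\sqrt L}\sum\pi_l,\ \ \tfrac{b\sigma}{\sqrt L}\sum\pi_l'+aZ_0\Big)$$
attains $C_t(\xi_{\rm free})$. For $l>\ell$, set $\kappa_l=\pi_l\theta_l$ and $\kappa_l'=\pi_l'\theta_l'$. On each side, these signs are uniform, independent, and independent of the blocks already drawn on that side. The $\kappa_l'$ and the primed blocks are also jointly independent of $Z_0$.

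Given all these variables, draw the remaining keys independently, using optimal couplings of their conditional laws given $\kappa_l$ and $\kappa_l'$. Both marginals are correct. Since these keys are free, $\mathrm{def}(V)=o(1)$. We conclude by (2) and (6). $\square$

The last lemma turns the auxiliary vector $V$ into leading principal components.

**Lemma B.5 (embedding).** *Let $(V,\xi)\in\mathbb R^N\times\mathbb R^m$ be bounded, with $\xi$ centered and of covariance $\mathrm{diag}(s_1^2,\dots,s_m^2)$. For large $R$, there is a bounded $X\in\mathbb R^{N+m}$ satisfying the assumptions of Section 3, with $X_{N+j}=\xi_j$, such that for each $t$, as $R\to\infty$,*
$$\Delta_{d,t}-\Delta_{d-1,t}\to-\infty\quad(d\le N),\qquad \Gamma_t(X_{N+j}\mid X_{1:N+j-1})\to\Gamma_t\big(\xi_j\mid (V,\xi_{1:j-1})\big).$$

*Proof.* For centered $W$ and deterministic $x$, we have $C_t(W+x)=C_t(W)+b|x|^2$. So we may center $V$. Put $R_i=(N+1-i)R$ and
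$$\tilde X=(R_1+V_1,\dots,R_N+V_N,\xi).$$
Obtain $X$ by multiplying the first $N$ coordinates of $\tilde X$ by independent uniform signs. Then $X$ is centered with diagonal covariance, and its variances decrease strictly for large $R$.

Using the same signs on both sides of a coupling gives $C_t(X_{1:d})\ge C_t(\tilde X_{1:d})$. Conversely, taking absolute values of the first $N$ coordinates can only increase inner products. For large $R$, this operation sends $X$ to $\tilde X$. It sends $X^t$ to a law at $W_2$-distance $O(e^{-c_0R^2})$ from that of $\tilde X^t$, for some $c_0>0$. Since $\|\tilde X\|_{L^2}=O(R)$,
$$C_t(X_{1:d})=C_t\big((V,\xi)_{1:d}\big)+b\sum_{i\le\min(d,N)}R_i^2+o(1).$$
This gives the second limit. For $d\le N$, (1) gives $\Delta_{d,t}-\Delta_{d-1,t}=(b^2-2b)R_d^2+O(1)$, which gives the first. $\square$

**Programming one component.** Fix $\sigma>0$, and call a time *eligible* if $v<4\sigma^2$. Assign any sign $\epsilon_i$ to each eligible $t_i$. We construct a bounded pair $(V,\xi)$, with $\xi$ centered of variance $\sigma^2$, such that $v-2\Gamma_{t_i}(\xi\mid V)$ is negative at the eligible times with $\epsilon_i=+$ and positive at all other times of the grid.

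Ineligible times need no attention. A bounded $\xi$ is not Gaussian, so the equality case of (3) gives $v-2\Gamma_t>v-2\sigma\sqrt v\ge0$. If no time is eligible, any bounded pair works. From now on, $i$ ranges over the eligible times.

With $a,b,v$ evaluated at $t_i$, define for $\beta\in[0,\sigma]$
$$\begin{aligned}\psi_i^\pm(\beta)&=v\mp2b(\sigma^2-\beta^2)-2\beta\sqrt{a^2+b^2\beta^2}\\&=(1\mp b)^2(\sigma^2-\beta^2)+\big(\sqrt{a^2+b^2\beta^2}-\beta\big)^2-\sigma^2 .\end{aligned}$$
The function $\psi_i^+$ has three properties.

- It is strictly decreasing in $\beta$, because $\beta\sqrt{a^2+b^2\beta^2}-b\beta^2=a^2/\big(b+\sqrt{b^2+a^2/\beta^2}\big)$.
- It is non-increasing in $i$, by the second expression. Indeed, $a^2+b^2\beta^2$ moves monotonically toward $\beta^2$ as $b$ increases.
- It is negative at $\beta=\sigma$, by eligibility.

Hence $\beta_i^*=\min\{\beta:\psi_i^+(\beta)\le0\}$ is less than $\sigma$ and non-increasing in $i$. Moreover $\psi_i^-(\beta_i^*)>0$: it equals $4b(\sigma^2-\beta_i^{*2})$ if $\beta_i^*>0$, and $v+2b\sigma^2$ otherwise. Adding a small common constant to the $\beta_i^*$ yields a non-increasing sequence $\beta_i\in(0,\sigma)$ with
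$$\psi_i^+(\beta_i)<0<\psi_i^-(\beta_i).\tag{7}$$

Put $\ell_i=\lfloor L(1-\beta_i^2/\sigma^2)\rfloor$, which is non-decreasing in $i$. Since $b_t/a_t$ increases strictly, we can choose $\gamma_1,\dots,\gamma_L$ in Lemma B.3 so that key $l$ is locked at $t_i$ if $l\le\ell_i$ and free otherwise. By Lemmas B.1 and B.2, we can choose $L$ independent messages, each locked with sign $\epsilon_i$ at every $t_i$. Form $(V,\xi)$ as in Lemma B.4.

At time $t_i$, the law of $\xi_{\rm free}$ converges in $W_2$ to $\mathcal N(0,\beta_i^2)$ as $L\to\infty$, by the central limit theorem and convergence of second moments. Thus $C_{t_i}(\xi_{\rm free})\to\beta_i\sqrt{a^2+b^2\beta_i^2}$, and
$$\lim_{L\to\infty}\lim_{k\to\infty}\big(v-2\Gamma_{t_i}(\xi\mid V)\big)=\psi_i^{\epsilon_i}(\beta_i).$$
By (7), fixing $L$ large and then $k$ large gives the required signs.

**End of the proof.** Assume (a). For each $j\le m$, program a pair $(V^{(j)},\xi_j)$ with $\sigma=s_j$ so that $v-2\Gamma_{t_i}(\xi_j\mid V^{(j)})$ is negative if $j\le j_i$ and positive otherwise. This is possible because $j\le j_i\le g_i$ makes $t_i$ eligible.

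Take these pairs independent, and let $V=(V^{(1)},\dots,V^{(m)})$. By additivity, $\Gamma_t(\xi_j\mid(V,\xi_{1:j-1}))=\Gamma_t(\xi_j\mid V^{(j)})$. Apply Lemma B.5 with $R$ large. By (1), $d\mapsto\Delta_{d,t_i}$ decreases strictly up to $N+j_i$ and increases strictly afterwards. This is (b). $\square$

Lemma B.4 with $L=\ell=1$ and $\epsilon=-1$ gives $\Gamma_t\to-b\sigma^2$. With Lemma B.5, this shows that the upper bound in Proposition 4.1 is optimal.

### B.3 Proof of Proposition 4.4

By independence, $\Gamma_t(X_d\mid X_{1:d-1})=C_t(X_d)$.

(i) The coupling $X_d'=X_d$ gives $C_t(X_d)\ge b\sigma_d^2$. The inequality $v_d<2b\sigma_d^2$ is equivalent to $S_d>b/(2-b)$, which proves the first claim. For sharpness, let $X_d=\pm\sigma_d/\sqrt p$ with probability $p/2$ each, and $X_d=0$ otherwise. By Hölder's inequality,
$$C_t(X_d)\le b\sigma_d^2+a\|X_d\|_{L^{4/3}}\|Z_0\|_{L^4}\to b\sigma_d^2\qquad(p\to0).$$

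(ii) View $F=\Delta_{d',t}-\Delta_{d,t}$ as a continuous function of $b$. It suffices to show that $F$ is negative immediately to the right of each of its zeros in $(1/2,1)$. Indeed, $F$ then cannot pass from a non-positive value to a positive one.

Let $b$ be such a zero. Sums below are over $d<i\le d'$. Couple $X_i$ optimally with $Y_i=bX_i'+aZ_i$, so that $X_i$ is a non-decreasing function of $Y_i$. Put $p_i=\mathbb EX_iX_i'$ and $q_i=\mathbb EX_iZ_i$. Reusing these variables at another value $x$ of the parameter gives
$$F(x)\le\bar F(x):=\sum_i\Big(1+x^2(\sigma_i^2-1)-2xp_i-2\sqrt{1-x^2}\,q_i\Big),$$
with $\bar F(b)=F(b)=0$. The last identity reads $\sum2aq_i=\sum(v_i-2bp_i)$. Substituting it into the derivative gives
$$a^2\bar F'(b)=\sum_i\big(b(2\sigma_i^2-v_i)-2p_i\big).$$

The function $m_i(y)=\mathbb E[X_i'\mid Y_i=y]$ is non-decreasing, since its derivative is $(b/a^2)\operatorname{Var}(X_i'\mid Y_i=y)$. So $X_i$ and $m_i(Y_i)$ are optimally coupled. As $X_i'$ has the same law as $X_i$,
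$$p_i=\mathbb E[X_im_i(Y_i)]\ge\mathbb E[X_i'm_i(Y_i)]=\mathbb E\,m_i(Y_i)^2\ge\frac{(\mathbb EX_i'Y_i)^2}{\mathbb EY_i^2}=\frac{b^2\sigma_i^4}{v_i}.$$
Therefore
$$a^2\bar F'(b)\le-\sum_i\frac b{v_i}\Big((v_i-\sigma_i^2)^2+(2b-1)\sigma_i^4\Big)<0,$$
and $F\le\bar F<0$ immediately to the right of $b$. $\square$

### B.4 Proof of Proposition 5.1

(i) The coupling $X'=X$ gives $C_t(X_{1:d'})\ge b\sum_{i\le d'}\sigma_i^2$. By Cauchy–Schwarz,
$$C_t(X_{1:d})\le\sum_{i\le d}\sigma_i\sqrt{v_i}\le\sum_{i\le d}\Big(b\sigma_i^2+\frac{a^2}{2b}\Big).$$
Since $b<1$,
$$\Delta_{d',t}-\Delta_{d,t}\le\frac{da^2}b+\sum_{d<i\le d'}\big(a^2-b(2-b)\sigma_i^2\big)<\frac{a^2}b\Big(d'-\sum_{d<i\le d'}S_i\Big)\le0 .$$

(ii) The proofs of (4) and (5) do not use $a^2+b^2=1$. By (4), we can fix scalar textures $A_\pm$ with $G<0$ for $a=b=1$. Let $\eta_k$ be the corresponding sequence in (5). Both $G$ and $(\eta_k)$ are now universal.

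At time $t$, use the textures $(a/b)A_\pm$. Their noised versions are $a(A_\pm+Z)$, so all deficits are multiplied by $a^2/b$. Let $(U,\theta)$ be the carrier of Lemma B.2 with $k=d-1$. Let $\xi=\sigma\theta$, where $b^2\sigma^2/a^2=S$.

Take an optimal coupling for $(U,\xi)$, and put $q=\mathbb P(\theta'=\theta)$. Then $\mathbb E\theta\theta'=2q-1$ and $\mathbb E\theta Z_0=\mathbb E(\theta+\theta')Z_0\le2\sqrt q$. Using (2), (5) and $\sqrt S\le S$,
$$\frac b{a^2}\,\Gamma_t(\xi\mid U)\le S\big(2q-1+2\sqrt q\big)-k\big(q|G|/2-\eta_k\big)_+ .$$
If $q\le1/16$, the right side is negative. Otherwise it is at most $3S-k(|G|/32-\eta_k)$, which is negative when $\eta_k\le|G|/64$ and $S<k|G|/192$. For a small universal $c$, both conditions follow from $1\le S\le cd$.

Thus $v-2\Gamma_t(\xi\mid U)>0$. Lemma B.5 with $N=d-1$ and $m=1$ concludes the proof. $\square$

### B.5 Proof of Proposition 6.1

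Inner products and norms are those of $L^2(\varphi)$. Let $M_tg(y)=\mathbb Eg(by+aZ)$. This operator is self-adjoint and satisfies $(M_tg)'=bM_tg'$ and $M_tH_n=b^nH_n$.

Fix an even, nonzero $f\in C_c^\infty$ with $|f|\le1/2$, and an odd $h\in C_c^\infty$ to be chosen. For large $\omega$, let $X$ have distribution function
$$F=\Phi+\varphi u,\qquad u(x)=\omega^{-1}f(x)\sin(\omega x)+\omega^{-3}h(x).$$
Its density is $\varphi(x)\big(1+f(x)\cos\omega x+O(\omega^{-1})\big)$. It is smooth, even, positive, and equal to $\varphi$ outside a fixed compact interval.

**The noised law.** The identity $\varphi(x)\varphi(\frac{y-bx}a)=\varphi(y)\varphi(\frac{x-by}a)$ shows that $X^t$ has distribution function $F_t=\Phi+b\varphi M_tu$. By repeated integration by parts, the oscillating part of $u$ contributes $O(\omega^{-6})$ to $M_tu$, $yM_tu$ and $(M_tu)'$, uniformly in $y$. Hence $F_t'/\varphi=1+O(\omega^{-3})$ uniformly.

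Put $\zeta_t=F_t^{-1}\circ\Phi-\mathrm{id}$. The inequality of Talagrand (1996) states that $W_2^2(\nu,\mathcal N(0,1))\le2\,\mathrm{KL}(\nu\,\|\,\mathcal N(0,1))$. Bounding KL by the $\chi^2$ divergence gives $\|\zeta_t\|^2=O(\omega^{-6})$. Inverting $F_t$ gives, uniformly on compact sets,
$$\zeta_t=-b\,\omega^{-3}M_th+O(\omega^{-6}).$$
The function $\zeta=F^{-1}\circ\Phi-\mathrm{id}$ is $O(\omega^{-1})$ and supported in a fixed compact interval. Therefore
$$\Delta_{1,t}=\|\zeta-\zeta_t\|^2=\|\zeta\|^2+2b\,\omega^{-3}\langle\zeta,M_th\rangle+O(\omega^{-6}).\tag{8}$$

**The cross term.** Realize $X$ as $Z+\zeta(Z)$. For a fixed smooth $g$, integration by parts gives
$$\mathbb E[g(X)-g(Z)]=-\int g'\varphi u=O(\omega^{-3}).$$
Taylor's formula then yields $\langle\zeta,g'\rangle=-\frac12\mathbb E[g''(X)\zeta(Z)^2]+O(\omega^{-3})$. From $\Phi(Z)=F(X)$ we get $\zeta(Z)=-\omega^{-1}f(X)\sin(\omega X)+O(\omega^{-2})$. Hence
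$$\langle\zeta,g'\rangle=-\frac1{2\omega^2}\int g''f^2\sin^2(\omega x)\,(1+f\cos\omega x)\,\varphi\,dx+O(\omega^{-3})=-\frac{\langle g'',f^2\rangle}{4\omega^2}+O(\omega^{-3}).$$
Taking $g'=M_th$ and substituting in (8),
$$\Delta_{1,t}=\|\zeta\|^2-\frac{b_t^2}{2\omega^5}\langle h',M_t(f^2)\rangle+O(\omega^{-6}).\tag{9}$$

**Choice of $h$.** We claim that the linear map $h\mapsto\big(b_{t_i}^2\langle h',M_{t_i}(f^2)\rangle\big)_{i\le J}$, defined on odd test functions, is onto $\mathbb R^J$. Suppose that $(c_i)$ is orthogonal to its range, and put $p=\sum_ic_ib_{t_i}^2M_{t_i}(f^2)$. Then $\int h'p\,\varphi=0$ for odd $h$. The same holds for even $h$, because $p$ is even. So $p\varphi$ is constant, and since it vanishes at infinity, $p=0$.

The function $f^2$ is not a polynomial, so it has infinitely many nonzero Hermite coefficients. Hence $\sum_ic_ib_{t_i}^{n+2}=0$ for infinitely many $n$. The $b_{t_i}$ are distinct and positive, so every $c_i$ is zero. This proves the claim.

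Choose $h$ with $b_{t_i}^2\langle h',M_{t_i}(f^2)\rangle=-2i$ for each $i$. Then (9) reads
$$\Delta_{1,t_i}=\|\zeta\|^2+i\,\omega^{-5}+O(\omega^{-6}),$$
which is strictly increasing in $i$ for large $\omega$. $\square$
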